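# LAGRANGE MULTIPLIERS ONE AT A TIME

Claude

*Autonomous unpublished manuscript*

A Short Proof of Slater's Theorem

## 1. Introduction

This note concerns the main theorem of Slater [1], who freed the multiplier rule of Kuhn and Tucker [1] from differentiability and replaced concavity and convexity by a weaker interpolation condition.

The problem is already visible with two continuous functions on an orthant. Suppose that $f$ is positive somewhere, and that $g\ge 0$ wherever $f\ge 0$. We want a constant $u\ge0$ such that $uf\le g$ everywhere. No such constant can exceed

$$\inf\{\,g(x)/f(x) : f(x)>0\,\},\tag{1}$$

so this number is the natural one to try. We show that it works under Slater's interpolation condition, and that repeated use of the same formula proves his theorem for any finite number of functions.

Slater's proof applies the minimax theorem of von Neumann and Kakutani twice, follows each application with a compactness argument, and needs two more lemmas to bound the multipliers. Later work offers two shorter routes.

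The first is to separate two convex sets. This is the textbook proof when the constraints are concave and the objectives convex, a case covered by the theorem of Fan, Glicksberg and Hoffman [1]. Under Slater's weaker condition, the convexity of the sets to be separated needs a proof of its own.

The second is the shortest route known to me at full strength. Slater's condition makes every Lagrangian quasi-convex. (Such systems are now called $*$-quasiconvex; Jeyakumar, Oettli and Natividad [1] give a theorem of the alternative for them.) One can therefore apply the minimax theorem of Sion [1] on the simplex of multipliers, and then exclude the degenerate multipliers. The difficulty has now moved into Sion's theorem. Its elementary proofs, such as those of Komiya [1], Kindler [1], and Frenk and Kassay [1], combine connectedness in each of the two variables, an induction, and compactness.

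The proof below consists of three short paragraphs and quotes nothing beyond the existence of infima and the connectedness of an interval. It uses no minimax, fixed point or separation theorem, and no compactness. Formula (1) replaces the connectedness argument in the multiplier variable, and degenerate multipliers never arise.

The ingredients have precedents. Treating two functions first and then inducting over level sets is the plan of Kneser [1], also followed by Komiya and Kindler; these are the closest arguments I know. The use of connectedness in minimax theory goes back to Wu and Tuy and was developed by Joó (see Simons [1]). An infimum of quotients is the familiar device of the one-step Hahn–Banach extension. Slater himself notes that his condition forces quasi-convexity, and he bounds his multipliers by quotients $g/f$. What is offered here is the direct proof assembled from these ideas, which I have not seen elsewhere.

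Section 2 contains the proof. Section 3 deduces Slater's saddle point theorem, without the additional lemma that he uses for it.

## 2. The Main Theorem

We write $P=\{x\in\mathbb R^n : x\ge0\}$, and $[a,b]$ for the segment joining $a$ to $b$.

**Theorem 1** (Slater). Let $f_1,\dots,f_k,g_1,\dots,g_h:P\to\mathbb R$ be continuous, and assume:

1° Wherever all the $f_i$ are non-negative, at least one $g_j$ is non-negative.

2° At some point of $P$ all the $f_i$ are positive.

3° For any $A_i\ge0$, $B_j\ge0$ and real $C$, if the inequality

$$\sum A_if_i(x)+C\ \ge\ \sum B_jg_j(x)$$

holds with equality at two points of $P$, then it holds on the segment joining them.

*Assertion:* There are $u_i\ge0$ and $v_j\ge0$ with $\sum v_j=1$ such that

$$\sum u_if_i(x)\le\sum v_jg_j(x)\qquad\text{for every }x\in P.$$

It helps to restate the hypotheses. Put $m=k+h$ and

$$(\varphi_1,\dots,\varphi_m)=(-f_1,\dots,-f_k,\ g_1,\dots,g_h),$$

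and let $\Phi$ be the set of non-negative linear combinations of the $\varphi_i$. By 1°, the $m$ functions are never all negative at one point. By 2°, the first $k$ of them are all negative at some point. Condition 3° says that a member of $\Phi$ which equals $C$ at both ends of a segment is at most $C$ along it.

**Lemma 1.** Let $\varphi\in\Phi$.

*Assertion:* The set $\{x\in P:\varphi(x)<0\}$ is convex.

*Proof:* Suppose that $C=\max\{\varphi(a),\varphi(b)\}<0\le\varphi(c)$ with $c\in[a,b]$. By the intermediate value theorem, $\varphi$ takes the value $C$ at a point of $[a,c]$ and at a point of $[c,b]$. As $c$ lies between these points, 3° gives $\varphi(c)\le C<0$, a contradiction. q.e.d.

**Lemma 2.** Let $Y\subset P$ be convex, and let $-f$ and $g$ belong to $\Phi$. Suppose that $Z=\{x\in Y:f(x)>0\}$ is non-empty and that $g\ge0$ on $Z$.

*Assertion:* The non-negative number $u=\inf_Z\, g/f$ satisfies $uf\le g$ on $Y$.

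*Proof:* Suppose that $g(b)<uf(b)$ for some $b\in Y$. Then $b\notin Z$, so $f(b)\le0$ and hence $g(b)<0$. Take $t>u$ so close to $u$ that $g(b)<tf(b)$. By the definition of $u$, some $a\in Z$ also has $g(a)<tf(a)$. Lemma 1, applied to $g-tf\in\Phi$, gives

$$g<tf\quad\text{on }[a,b].$$

On this segment, then, $g<0$ wherever $f\le0$. Since the segment lies in $Y$, we also have $g\ge0$ wherever $f>0$. Thus the conditions $f>0$ and $g<0$ divide $[a,b]$ into two disjoint relatively open sets, the first containing $a$ and the second $b$. This is impossible, because a segment is connected. q.e.d.

To prove the theorem, we impose the inequalities $\varphi_i<0$ in order for as long as they are consistent, and then remove them in the reverse order.

*Proof of Theorem 1:* Put $X_0=P$ and

$$X_i=\{x\in X_{i-1}:\varphi_i(x)<0\},\qquad i=1,\dots,m.$$

These sets are convex by Lemma 1. Let $r$ be the last index with $X_r\neq\emptyset$. By 2° and 1° we have $k\le r<m$. So $\varphi_{r+1}$ is one of the $g_j$, and it is non-negative on $X_r$ because $X_{r+1}$ is empty.

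If $1\le i\le r$ and $g\in\Phi$ is non-negative on $X_i$, then Lemma 2, with $Y=X_{i-1}$, $f=-\varphi_i$ and $Z=X_i$, gives $\lambda_i\ge0$ such that $g+\lambda_i\varphi_i\in\Phi$ is non-negative on $X_{i-1}$. Starting from $g=\varphi_{r+1}$ and taking $i=r,\dots,1$ in turn, we reach

$$\varphi_{r+1}+\lambda_r\varphi_r+\dots+\lambda_1\varphi_1\ \ge\ 0\quad\text{on }P.$$

The left side has the form $\sum v_jg_j-\sum u_if_i$ with non-negative coefficients, and one of the $v_j$ equals 1. Divide by $\sum v_j$. q.e.d.

The proof also computes the multipliers. In Slater's first example, $f=x^2+x-2$ and $g=x^2-1$, so (1) is the infimum of $(x+1)/(x+2)$ over $x>1$. This is his value $u=2/3$.

## 3. Applications

**Definition.** Let $K=\{x\in P: f_i(x)\ge0\text{ for all }i\}$. Following Slater, call $x^o$ *minimal* if $x^o\in K$ and no $x\in K$ has $g_j(x)<g_j(x^o)$ for every $j$.

**Theorem 2** (Slater [1], Theorem 3). Let the $f_i$ and $g_j$ be continuous on $P$ and satisfy 2° and 3°, and let $x^o\in P$.

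*Assertion:* The point $x^o$ is minimal if and only if there are $u^o\ge0$ and $v\ge0$ with $\sum v_j=1$ for which $L(x,u)=\sum v_jg_j(x)-\sum u_if_i(x)$ satisfies

$$L(x^o,u)\le L(x^o,u^o)\le L(x,u^o)\qquad\text{for all }x\in P,\ u\ge0.\tag{2}$$

*Proof:* Let $x^o$ be minimal. The functions $f_i$ and $g_j-g_j(x^o)$ then satisfy 1°. They still satisfy 2° and 3°, since the constant $C$ is arbitrary. Take $u^o$ and $v$ from Theorem 1 and put $\gamma=\sum v_jg_j(x^o)$. For all $x\in P$ and $u\ge0$,

$$L(x^o,u)\le\gamma\le L(x,u^o),$$

the first inequality because $x^o\in K$ and the second by Theorem 1. Setting $x=x^o$ and $u=u^o$ shows that $\gamma=L(x^o,u^o)$, which proves (2).

Now assume (2). Let $u$ be $u^o$ with its $i$-th coordinate increased by 1. The first inequality gives $f_i(x^o)\ge0$, so $x^o\in K$. Next take $u=0$. For $x\in K$ we get

$$\sum v_jg_j(x^o)\le L(x,u^o)\le\sum v_jg_j(x),$$

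so $g_j(x)\ge g_j(x^o)$ for some $j$. q.e.d.

Finally, Lemma 2 and the proof of Theorem 1 use continuity and 3° only through two properties of the sets $\{\varphi<0\}$, $\varphi\in\Phi$: they are convex, and they meet each segment in a relatively open set. Of $P$ they use only that it is convex and non-empty. The same argument therefore gives the classical convex case in any dimension.

**Corollary.** Let $P$ be replaced by a non-empty convex subset of any real vector space. Let the $f_i$ be concave and the $g_j$ convex real valued functions on it, not necessarily continuous, which satisfy 1° and 2°.

*Assertion:* The conclusion of Theorem 1 holds.

*Proof:* Each $\varphi\in\Phi$ is convex, so $\{\varphi<0\}$ is convex. If $\varphi(c)<0$ and $d$ is either end of a segment containing $c$, then

$$\varphi((1-\theta)c+\theta d)\le(1-\theta)\varphi(c)+\theta\varphi(d)<0$$

for all small $\theta\ge0$. Thus both properties hold. q.e.d.

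With $k=0$ this is the theorem of Fan, Glicksberg and Hoffman.

## References

Fan, K., I. Glicksberg and A. J. Hoffman, 1. "Systems of Inequalities Involving Convex Functions," Proceedings of the American Mathematical Society, Volume 8 (1957), pp. 617–622.

Frenk, J. B. G., and G. Kassay, 1. "The Level Set Method of Joó and Its Use in Minimax Theory," Mathematical Programming, Volume 105 (2006), pp. 145–155.

Jeyakumar, V., W. Oettli and M. Natividad, 1. "A Solvability Theorem for a Class of Quasiconvex Mappings with Applications to Optimization," Journal of Mathematical Analysis and Applications, Volume 179 (1993), pp. 537–546.

Kindler, J., 1. "A Simple Proof of Sion's Minimax Theorem," American Mathematical Monthly, Volume 112 (2005), pp. 356–358.

Kneser, H., 1. "Sur un théorème fondamental de la théorie des jeux," Comptes Rendus de l'Académie des Sciences, Paris, Volume 234 (1952), pp. 2418–2420.

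Komiya, H., 1. "Elementary Proof for Sion's Minimax Theorem," Kodai Mathematical Journal, Volume 11 (1988), pp. 5–7.

Kuhn, H. W., and A. W. Tucker, 1. "Nonlinear Programming," Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability (1951), pp. 481–492.

Simons, S., 1. "A Flexible Minimax Theorem," Acta Mathematica Hungarica, Volume 63 (1994), pp. 119–132.

Sion, M., 1. "On General Minimax Theorems," Pacific Journal of Mathematics, Volume 8 (1958), pp. 171–176.

Slater, M., 1. "Lagrange Multipliers Revisited," Cowles Commission Discussion Paper, Mathematics 403 (1950); reissued as Cowles Foundation Discussion Paper No. 80.
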